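# Primal Stabilization and Dual Averaging: Falling Behind Without Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online mirror descent can be adapted to decreasing learning rates by pulling each iterate toward the initial point, in either the dual or the primal space. Fang, Harvey, Portella and Friedlander showed that both versions match the regret bound of dual averaging. For the primal version they assumed that the Bregman divergence is convex in its second argument. We determine what happens without this assumption. For every twice continuously differentiable mirror map, we find the smallest constant that can replace the initial divergence in their bound. For exponential weights over the vertices of any polytope, with a generic initial point, we show that the regret is $\Theta(T^{(1+\kappa)/2})$ for an explicit geometric quantity $\kappa\in[0,1]$. The regret is sublinear exactly when the polytope is simple, and every exponent between $1/2$ and $1$ occurs. On $0/1$ polytopes, $O(\sqrt T)$ regret is equivalent to the convexity assumption, and both hold only for products of simplices.

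## 1 Introduction

In online convex optimization, a player repeatedly picks a point of a convex set and then learns a convex cost function. The player's *regret* after $T$ rounds is the amount by which its total cost exceeds that of the best fixed point. When $T$ is unknown, one usually takes learning rates $\eta_t\propto1/\sqrt t$. With these rates, dual averaging (DA) has regret $O(\sqrt T)$, while online mirror descent (OMD) can have linear regret (Orabona and Pál, 2018).

Fang et al. (2020) gave two repairs of OMD. *Dual stabilization* averages the dual iterate with its initial value, and *primal stabilization* averages the decision itself with the initial decision $x_1$. The two regret bounds have the same form. However, the primal one has an extra hypothesis on the Bregman divergence of the mirror map $\Phi$:

$$x\mapsto D_\Phi(z,x)\ \text{ is convex for every feasible } z. \tag{C}$$

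This holds for the squared Euclidean norm and for the entropy on the simplex, but many other mirror maps violate it.

We ask whether primal stabilization still keeps pace with DA when (C) fails. One might expect so, because round $t$ mixes in only an $O(1/t)$ fraction of $x_1$. The answer turns out to depend on the geometry of the feasible set.

- The term $D_\Phi(z,x_1)$ in the regret bound must be replaced by the highest value at $x_1$ of a tangent plane to $D_\Phi(z,\cdot)$. No smaller constant works (Theorem 3). This gives a necessary and sufficient condition for $O(\sqrt T)$ regret.
- For exponential weights over the vertices of a polytope, we find the regret up to constant factors for every polytope and every generic $x_1$ (Theorem 6). Four actions suffice to produce any exponent in $(1/2,1)$.
- In that setting, the regret is sublinear for all $x_1$ if and only if the polytope is simple. We also identify the polytopes on which it is $O(\sqrt T)$ for all $x_1$. They include the permutahedra, where (C) fails (Section 7).
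- The failure occurs in standard problems. Choosing two items out of five gives linear regret. With the dilated entropy used in extensive-form games, the method can fail to minimize one fixed linear function (Proposition 2).

In all of these polytope examples, DA and dual stabilization have regret $O(\sqrt T)$ with the same mirror map and learning rates.

## 2 Related work

On the simplex, primal stabilization is the Fixed Share update of Herbster and Warmuth (1998); see also Cesa-Bianchi et al. (2012). Related mixing steps appear in György and Szepesvári (2016) and Kangarshahi et al. (2018). The most general guarantee we know is that of Fang et al. (2020, Section 5.2), whose telescoping argument we reuse. Later extensions of stabilization, such as those of Zhou et al. (2020) and Fiegel et al. (2023), concern the dual version. Condition (C) itself was studied by Bauschke and Borwein (2001). We know of no earlier separation between the worst-case regret rates of the two forms of stabilization.

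Exponential weights over a combinatorial action set is a classical algorithm (Takimoto and Warmuth, 2003). On the strategy polytope of an extensive-form game, it is OMD with the dilated entropy (Bai et al., 2022). Fan et al. (2024) showed that this regularizer is nearly optimal there, so our lower bounds do not come from a poor choice of mirror map.

Our main tool expresses a weighted least-squares solution as an average of basic solutions. It goes back to Jacobi; see Ben-Tal and Teboulle (1990), and Stewart (1989) for the resulting boundedness property. We also use the error bound of Hoffman (1952) and the classification of simple $0/1$ polytopes by Kaibel and Wolff (2000). The example in Proposition 2 resembles the bistability of population models with mutation and recombination (Boerlijst et al., 1996).

## 3 Formal definitions

Let $\mathcal X\subset\mathbb R^d$ be compact and convex with nonempty interior. Lower-dimensional sets are viewed inside their affine hulls, and norms are Euclidean.

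The mirror map $\Phi$ is a function of Legendre type that is finite on $\mathcal X$. We assume that it is twice continuously differentiable on $\mathcal D=\operatorname{int}\operatorname{dom}\Phi$ and that $\nabla\Phi:\mathcal D\to\mathbb R^d$ is a bijection. We write

$$\hat x=\nabla\Phi(x),\qquad D_\Phi(z,x)=\Phi(z)-\Phi(x)-\langle\hat x,z-x\rangle .$$

**Algorithm 1 (primal-stabilized OMD; Fang et al., 2020).** Start at an *anchor* $x_1\in\operatorname{int}\mathcal X$. In round $t$, pay $f_t(x_t)$, receive $\hat g_t\in\partial f_t(x_t)$, and set

$$\hat w_{t+1}=\hat x_t-\eta_t\hat g_t,\qquad y_{t+1}=\arg\min_{y\in\mathcal X}D_\Phi(y,w_{t+1}),\qquad x_{t+1}=\gamma_ty_{t+1}+(1-\gamma_t)x_1 .$$

Unless stated otherwise, $\eta_t$ is positive and non-increasing, and $\gamma_t=\eta_{t+1}/\eta_t$. Put $\varepsilon_t=1/\eta_{t+1}-1/\eta_t$. A *power schedule* is $\eta_t=\eta_1t^{-\beta}$ with $0<\beta<1$, and the *standard schedule* has $\beta=1/2$.

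Let $\operatorname{Regret}(T,z)=\sum_{t\le T}(f_t(x_t)-f_t(z))$. Let $R(T)$ be its supremum over $z\in\mathcal X$ and over convex costs with $\|\hat g_t\|\le1$. All our lower bounds use linear costs. The letters $c$ and $C$ denote positive constants that may depend on $\mathcal X$, $\Phi$, $x_1$ and the schedule, but not on the time or the current point.

**Exponential weights.** Let $\mathcal X$ be a polytope with vertex set $\mathcal V$. Its *entropic mirror map* is the conjugate of

$$\Phi^*(\hat x)=\ln\sum_{u\in\mathcal V}e^{\langle\hat x,u\rangle}.$$

We recall some standard facts (Wainwright and Jordan, 2008, Chapter 3). Here $\mathcal D=\operatorname{int}\mathcal X$, so $y_{t+1}=w_{t+1}$. Each $x\in\mathcal D$ is the mean of the distribution $p_u(x)\propto e^{\langle\hat x,u\rangle}$ on $\mathcal V$. The matrix $\nabla^2\Phi(x)$ is the inverse of its covariance, so $\Phi$ is strongly convex. Finally, $D_\Phi(u,x)=-\ln p_u(x)$ for $u\in\mathcal V$.

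A polytope is *simple* if every vertex lies on exactly $d$ facets. A *facet function* is an affine function that is nonnegative on $\mathcal X$ and whose zero set in $\mathcal X$ is a facet.

## 4 The relationship between primal and dual stabilization

We first recall the known guarantees. Define

$$S_T=\sum_{t=1}^T\frac{D_\Phi(x_t,w_{t+1})-D_\Phi(y_{t+1},w_{t+1})}{\eta_t}.$$

**Theorem 1 (Fang et al., 2020).** *Under (C), Algorithm 1 satisfies $\operatorname{Regret}(T,z)\le S_T+D_\Phi(z,x_1)/\eta_{T+1}$.*

*If $\Phi$ is $\rho$-strongly convex on $\mathcal X$, then, whether or not (C) holds, $S_T\le\sum_{t\le T}\eta_t\|\hat g_t\|^2/(2\rho)$. Moreover, DA and dual-stabilized OMD then have regret at most $\sum_{t\le T}\eta_t\|\hat g_t\|^2/(2\rho)+D_\Phi(z,x_1)/\eta_{T+1}$.*

Hypothesis (C) cannot be dropped, even when the cost function never changes. Consider a player who either stays out of a game, or enters it and chooses between two actions at each of 42 information sets. The strategy polytope is a pyramid over a cube, and its entropic mirror map is the dilated entropy. The anchor below makes every choice uniformly at random.

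**Proposition 2 (Failure on a fixed cost).** *Let $\mathcal V=\{0\}\cup(\{1\}\times\{0,1\}^{42})$, with the entropic mirror map. Let $x_1=(\frac12,\frac14,\dots,\frac14)$ and $\eta_t=1/\sqrt t$. If $f_t=\langle(-1,1,\dots,1),\cdot\rangle$ for all $t$, then the regret against $(1,0,\dots,0)$ is at least $T$ for every $T$.*

**Proof.** By symmetry, $x_t=(q_t,q_ts_t,\dots,q_ts_t)$. Under $p(x_t)$, the player enters with probability $q_t$, and the other coordinates are then independent Bernoulli variables with mean $s_t$. We show by induction that $\sqrt t\,q_t\le1/2$ and $s_t\ge1/7$. Both hold at $t=1$.

Write $\eta=\eta_t\le 1$, and let $(q',s')$ describe $y_{t+1}$. Then $s'\ge s_te^{-\eta}\ge(1-\eta)/7$. Since $1-e^{-\eta}\ge\eta/2$, the gradient step multiplies the odds of entering by

$$e^\eta\big(1-s_t(1-e^{-\eta})\big)^{42}\le e^{-2\eta}.$$

As $q_t\le1/2$, this gives $q'\le q_t(1-\tanh\eta)\le q_t(1-\eta/2)$. Also $\varepsilon_t=\sqrt{t+1}-\sqrt t\in[2\eta/5,\eta/2]$. Therefore

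$$\sqrt{t+1}\,q_{t+1}=\sqrt t\,q'+\frac{\varepsilon_t}2\le\frac12,$$

$$\sqrt{t+1}\,q_{t+1}\Big(s_{t+1}-\frac17\Big)=\sqrt t\,q'\Big(s'-\frac17\Big)+\frac{5\varepsilon_t}{28}\ge-\frac\eta{14}+\frac\eta{14}=0 .$$

This completes the induction. Every round costs $q_t(42s_t-1)\ge0$, while the comparison point costs $-1$. ∎

## 5 Primal stabilization without convexity

The gradient of $D_\Phi(z,\cdot)$ at $x$ is $\nabla^2\Phi(x)(x-z)$. The tangent plane at $x$, evaluated at the anchor, therefore has height

$$E(z,x)=D_\Phi(z,x)+\langle\nabla^2\Phi(x)(x-z),\,x_1-x\rangle .$$

Define $\Gamma(z)=\sup_{x\in\operatorname{int}\mathcal X}E(z,x)$. Taking $x=x_1$ shows that $\Gamma(z)\ge D_\Phi(z,x_1)$, and equality holds under (C).

**Theorem 3 (Sharp regret bound).** *For every $z\in\mathcal X$, Algorithm 1 satisfies*

$$\operatorname{Regret}(T,z)\le S_T+\Gamma(z)/\eta_{T+1}.$$

*Conversely, fix a power schedule and a number $\Gamma'<\Gamma(z)$. For all large $T$, there are linear costs with $\|\hat g_t\|\le1$ for which $S_T\ge0$ and $\operatorname{Regret}(T,z)\ge S_T+\Gamma'/\eta_{T+1}$.*

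**Proof.** The subgradient inequality and Fact A.1 give

$$\operatorname{Regret}(T,z)\le S_T+\sum_{t=1}^T\frac{D_\Phi(z,x_t)-D_\Phi(z,y_{t+1})}{\eta_t}. \tag{1}$$

Equality holds when the costs are linear and $y_{t+1}=w_{t+1}$ throughout. The following claim takes the place of convexity.

**Claim 4.** *Some point $\tilde x_t$ of the segment $[x_{t+1},y_{t+1}]$ satisfies*

$$\frac{D_\Phi(z,x_{t+1})}{\eta_{t+1}}-\frac{D_\Phi(z,y_{t+1})}{\eta_t}=\varepsilon_tE(z,\tilde x_t).$$

*Proof.* Let $x(r)=x_1+(y_{t+1}-x_1)/r$. The derivative of $rD_\Phi(z,x(r))$ is $E(z,x(r))$. Apply the mean value theorem on $[1,1/\gamma_t]$ and divide by $\eta_t$. ∎

Substituting into (1) and telescoping gives

$$\operatorname{Regret}(T,z)\le S_T+\frac{D_\Phi(z,x_1)}{\eta_1}-\frac{D_\Phi(z,x_{T+1})}{\eta_{T+1}}+\sum_{t=1}^T\varepsilon_tE(z,\tilde x_t), \tag{2}$$

with the same equality case. By continuity, $E(z,\cdot)\le\Gamma(z)$ on $\mathcal X\cap\mathcal D$. This proves the upper bound.

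For the converse, the adversary steers the iterates. It can produce a prescribed $x_{t+1}$ by setting

$$y_{t+1}=x_1+\frac{x_{t+1}-x_1}{\gamma_t},\qquad \hat g_t=\frac{\hat x_t-\hat y_{t+1}}{\eta_t}, \tag{3}$$

provided that $y_{t+1}\in\operatorname{int}\mathcal X$. No projection then occurs, so $S_T\ge0$.

Fix $x,x'\in\operatorname{int}\mathcal X$. The map $\nabla\Phi$ is Lipschitz on a neighborhood of the triangle $\operatorname{conv}\{x_1,x,x'\}$, and $1/\gamma_t-1=O(1/t)=o(\eta_t)$. Hence, after some round $t_0$, (3) realizes every move of length at most $c\eta_t$ in this triangle with $\|\hat g_t\|\le1$.

The adversary plays zero costs until $t_0$, which keeps the iterate at $x_1$. It then moves the iterate to $x$ in a bounded number of rounds and holds it there. In the last $O(1/\eta_T)=o(T)$ rounds, it moves the iterate to $x'$.

The values $E(z,\tilde x_t)$ are bounded, and they tend to $E(z,x)$ during the holding phase. The $\varepsilon_t$ of that phase sum to $(1-o(1))/\eta_{T+1}$. Equality in (2) thus gives

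$$\eta_{T+1}\big(\operatorname{Regret}(T,z)-S_T\big)\longrightarrow E(z,x)-D_\Phi(z,x').$$

It remains to make $D_\Phi(z,x')$ small. Let $x'=z+s(x_1-z)$ and $\phi(s)=\Phi(x')$. The function $\phi$ is convex and continuous on $[0,1]$. Hence, as $s\downarrow0$,

$$D_\Phi(z,x')=\phi(0)-\phi(s)+s\phi'(s)\le\phi(0)-2\phi(s)+\phi(2s)\to0. \qquad ∎$$

**Corollary 5.**

1. *With a power schedule, the first bound of Theorem 1 holds for all anchors and all $z$ if and only if (C) holds on $\operatorname{int}\mathcal X$.*
2. *Let $\Phi$ be strongly convex and use the standard schedule. If $\sup_z\Gamma(z)<\infty$, then $R(T)=O(\sqrt T)$. Otherwise $R(T)/\sqrt T\to\infty$.*

**Proof.** A differentiable function is convex exactly when it lies above all its tangent planes, so Theorem 3 gives the first part. The second follows from Theorem 3 and the bound on $S_T$ in Theorem 1. ∎

## 6 Exponential weights on a polytope

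From now on, $\mathcal X$ is a polytope and $\Phi$ is its entropic mirror map.

A *basis* is a set $\mathcal B$ of $d+1$ affinely independent vertices. For $b\in\mathcal B$, the barycentric coordinate $\lambda^{\mathcal B}_b$ is the affine function equal to $1$ at $b$ and $0$ on the rest of $\mathcal B$. The anchor is *generic* if none of its barycentric coordinates is zero, in any basis. This excludes finitely many hyperplanes.

For $\xi\in\mathbb R^d$, define the *gap* of a point and the *height* of $\xi$ by

$$\Delta_\xi(u)=\langle\xi,u\rangle-\min_{v\in\mathcal V}\langle\xi,v\rangle,\qquad h(\xi)=\min_{\mathcal B}\max_{b\in\mathcal B}\Delta_\xi(b).$$

Both are Lipschitz in $\xi$, and $h(\xi)>0$ for $\xi\ne0$. We omit the subscript $\xi$ when it is clear.

A basis is *$\xi$-optimal* if it minimizes the total cost $\sum_{b\in\mathcal B}\langle\xi,b\rangle$. Replacing $b$ by a vertex $u$ gives another basis whenever $\lambda_b^{\mathcal B}(u)\ne0$. Hence every optimal basis satisfies

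$$\lambda^{\mathcal B}_b(u)\ne0\ \Longrightarrow\ \Delta(u)\ge\Delta(b)\qquad(u\in\mathcal V,\ b\in\mathcal B). \tag{4}$$

In particular, its smallest gap is $0$ and its largest gap is $h(\xi)$. Define

$$\kappa=\max\left\{\frac{\Delta_\xi(b)}{h(\xi)}\ :\ \xi\ne0,\ \ \mathcal B\text{ is }\xi\text{-optimal},\ \ b\in\mathcal B,\ \ \lambda^{\mathcal B}_b(x_1)<0\right\}.$$

Define $\bar\kappa$ in the same way with $\lambda^{\mathcal B}_b(x_1)\le0$. An empty maximum is $0$, and a nonempty one is attained by compactness of the unit sphere. We have $0\le\kappa\le\bar\kappa\le1$, and $\kappa=\bar\kappa$ for generic anchors.

**Theorem 6 (The regret exponent).** *For every polytope, anchor and power schedule, and all large $T$,*

$$c\,T^{\beta+(1-\beta)\kappa}\le R(T)\le C\big(T^{1-\beta}+T^{\beta+(1-\beta)\bar\kappa}\big).$$

*Moreover, $\bar\kappa<1$ if and only if $\mathcal X$ is simple. With the standard schedule and a generic anchor,*

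$$R(T)=\Theta\big(T^{(1+\kappa)/2}\big).$$

### 6.1 Mixing with a signed prior

Define

$$F(x)=\nabla^2\Phi(x)(x_1-x),\qquad K_x(z)=1+\langle F(x),z-x\rangle,\qquad \omega_u(x)=p_u(x)K_x(u).$$

Since $\nabla^2\Phi(x)$ is the inverse covariance of $p(x)$,

$$\sum_u\omega_u(x)=1,\qquad\sum_u\omega_u(x)\,u=x_1. \tag{5}$$

For $u\in\mathcal V$ we also have

$$E(u,x)=-\ln p_u(x)+1-K_x(u). \tag{6}$$

The intuition for the proof is as follows. Mixing a small fraction $s$ of $x_1$ into $x$ changes $p(x)$, to first order, into $(1-s)p(x)+s\,\omega(x)$. Thus stabilization acts like Fixed Share with prior $\omega(x)$. This prior can have negative entries, and then stabilization removes weight from a vertex that may be the best one. The next lemma, a form of Jacobi's formula, locates those entries.

**Lemma 7.** *Let $\pi_{\mathcal B}(x)\propto\operatorname{vol}(\operatorname{conv}\mathcal B)^2\prod_{b\in\mathcal B}p_b(x)$ be a distribution on bases. Then*

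$$\omega_u(x)=\sum_{\mathcal B\ni u}\pi_{\mathcal B}(x)\,\lambda_u^{\mathcal B}(x_1). \tag{7}$$

*Consequently $\omega_u$ is bounded, and it is Lipschitz as a function of $\hat x$. For every basis $\mathcal B$ and vertex $u$,*

$$\|F(x)\|\le\frac{C}{\min_{b\in\mathcal B}p_b(x)},\qquad|\omega_u(x)|\le C\max_{b\in\mathcal B:\ \lambda_b^{\mathcal B}(u)\ne0}\frac{p_u(x)}{p_b(x)}. \tag{8}$$

**Proof.** Let $A$ have columns $a_v=(1,v)$ for $v\in\mathcal V$. Put $P=\operatorname{diag}(p(x))$ and $\bar a=(1,x_1)$. Since $K_x$ is affine, (5) gives $\omega_u=p_u\,a_u^\top(APA^\top)^{-1}\bar a$.

This is the derivative at $s=0$ of $\ln\det(A_sPA^\top)$, where $A_s$ is $A$ with column $a_u$ replaced by $a_u+s\bar a$. By the Cauchy–Binet formula and Cramer's rule,

$$\det(A_sPA^\top)=\sum_{\mathcal B}\det(A_{\mathcal B})^2\Big(\prod_{b\in\mathcal B}p_b\Big)\big(1+s\lambda_u^{\mathcal B}(x_1)\big),$$

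where $\lambda^{\mathcal B}_u=0$ for $u\notin\mathcal B$. This proves (7).

The distribution $\pi$ is a softmax of affine functions of $\hat x$, so it is Lipschitz in $\hat x$. Finally, (8) follows from the boundedness of $\omega$ and the identity $K_x=\sum_{b\in\mathcal B}(\omega_b/p_b)\lambda_b^{\mathcal B}$. ∎

### 6.2 The lower bound

We allow other mixing weights here. This shows that, when $\kappa=1$, reducing the stabilization by a power of $t$ does not help.

**Proposition 8.** *Suppose $\kappa>0$. Let $\eta_t=\Theta(t^{-\beta})$ and $1-\gamma_t=\Theta(t^{-\alpha})$, where $0<\beta<1$ and $\alpha>\beta$. Then, for large $T$,*

$$R(T)\ge c\,T^{1-(\alpha-\beta)(1-\kappa)}-C\,T^\beta\ln T .$$

**Proof.** We first find a point at which stabilization is harmful. Let $\xi,\mathcal B,b$ attain $\kappa$, scaled so that $h(\xi)=1$. Put $\zeta=\lambda_b^{\mathcal B}$, so that $\zeta\ge0$ on $\mathcal B$ and $\zeta(x_1)<0$. For $L,M\ge0$, let $x^*$ be the point with

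$$p_u(x^*)\propto\exp\big(-L\Delta(u)+M\zeta(u)\big).$$

If $\zeta(u)<0$, then (4) and (8) give $|\omega_u(x^*)|\le Ce^{M\zeta(u)}$, uniformly in $L$. By (5), $\sum_u\omega_u(x^*)\zeta(u)=\zeta(x_1)<0$. So we may fix $M$ large enough that, for every $L$, some vertex $z$ has $\zeta(z)>0$ and $\omega_z(x^*)\le-c$.

By (4), $\Delta(z)\ge\Delta(b)=\kappa$. Since $\omega_z$ and $\ln p_z$ are Lipschitz in $\hat x$, there is $r>0$, independent of $L$, such that

$$-K_x(z)\ge ce^{\kappa L}\qquad\text{whenever }\|\hat x-\hat x^*\|\le r. \tag{9}$$

Next we show that the adversary can reach $x^*$ and stay there. Let $\mathcal I$ be the dual segment from $\hat x_1$ to $\hat x^*$. Every dual point within distance $1$ of $\mathcal I$ has the form $-s\xi+O(1)$ with $0\le s\le L$. At such a point, each element of $\mathcal B$ has probability at least $ce^{-L}$. Hence $\|F\|\le C_1e^L$ there, by (8). Choose $L$ so that

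$$C_1e^L=\min_{T/2\le t\le T}\frac{\eta_t}{2\ln(1/\gamma_t)}=\Theta(T^{\alpha-\beta}).$$

Let $\hat x\in\mathcal I$ and $T/2\le t\le T$, with $T$ large. Consider

$$x(s)=x_1+e^s(x-x_1),\qquad 0\le s\le\ln(1/\gamma_t).$$

Its dual velocity is $-F(x(s))$. Until $\hat x(s)$ leaves the unit ball around $\hat x$, it has speed at most $C_1e^L$, so it travels at most $\eta_t/2<1$. That ball corresponds to a compact subset of $\operatorname{int}\mathcal X$. Thus the whole curve lies in $\operatorname{int}\mathcal X$ and satisfies $\|\hat x(s)-\hat x\|\le\eta_t/2$.

The curve ends at the point $y_{t+1}$ that (3) requires for $x_{t+1}=x$. Hence (3) realizes every move of dual length at most $\eta_t/2$ along $\mathcal I$ with $\|\hat g_t\|\le1$.

The adversary plays zero costs until round $T/2$. It then moves the iterate to $x^*$ in $O(T^\beta\ln T)$ rounds, each of which contributes at least $-\operatorname{diam}\mathcal X$ to the regret. Afterwards it holds the iterate at $x^*$. In each holding round, Fact A.1 and (9) give

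$$\eta_t\langle\hat g_t,x^*-z\rangle\ge D_\Phi(z,x^*)-D_\Phi(z,y_{t+1})=\int_0^{\ln(1/\gamma_t)}\big(1-K_{x(s)}(z)\big)\,ds\ge c\,e^{\kappa L}\ln\frac1{\gamma_t}.$$

So each of these $\Omega(T)$ rounds adds $\Omega(T^{-(\alpha-\beta)(1-\kappa)})$ to the regret against $z$. ∎

### 6.3 Optimal bases and simplicity

The next two lemmas show how optimal bases differ between simple and non-simple polytopes.

**Lemma 9.** *Let $\mathcal X$ be simple. Let $b_0,\dots,b_d$ be a $\xi$-optimal basis, listed by non-decreasing gap, with barycentric coordinates $\lambda_0,\dots,\lambda_d$. If $i\le j$ and $\Delta(b_i)=\Delta(b_j)>0$, then $\lambda_i$ agrees with a facet function on $\operatorname{aff}(b_0,\dots,b_j)$.*

**Proof.** Write $\mathcal A_k=\operatorname{aff}(b_0,\dots,b_k)$. By (4), every vertex of gap less than $\Delta(b_k)$ lies in $\mathcal A_{k-1}$.

We treat the maximal blocks $\{m,\dots,n\}$ of indices with a common positive gap, in increasing order. We maintain that $\mathcal F=\mathcal X\cap\mathcal A_{m-1}$ is a face. For the first block, it is the face that minimizes $\xi$.

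By Fact A.2, $\mathcal F$ is the intersection of exactly $d-m+1$ facets. Each $b_k$ in the block has a neighbor of smaller gap, and that neighbor lies in $\mathcal F$. Since $b_k\notin\mathcal F$, it lies on all but exactly one of those facets. Let $\ell_k$ be the function of the missing facet, scaled so that $\ell_k(b_k)=1$.

Different indices $k,k'$ in the block give different facets. Otherwise $b_0,\dots,b_{m-1},b_k,b_{k'}$ would be $m+2$ affinely independent points in a face of dimension $m$. Therefore $\ell_k$ and $\lambda_k$ agree at $b_0,\dots,b_n$, and hence on $\mathcal A_n$.

The remaining $d-n$ facets meet in an $n$-dimensional face that contains $b_0,\dots,b_n$. This face is $\mathcal X\cap\mathcal A_n$, which continues the induction. ∎

**Lemma 10.** *Let $v$ be a vertex on more than $d$ facets. Then there are $\xi$, a $\xi$-optimal basis $\mathcal B\ni v$ and $b\in\mathcal B\setminus\{v\}$ such that*

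$$\Delta(v)=0,\qquad\Delta\ge1\text{ on }\mathcal V\setminus\{v\},\qquad\Delta=1\text{ on }\mathcal B\setminus\{v\},\qquad\lambda_b^{\mathcal B}(x_1)\le0 .$$

**Proof.** Translate so that $v=0$. Call a set $\mathcal S$ of $d$ linearly independent vertices *tight* if the linear function $\xi$ equal to $1$ on $\mathcal S$ is at least $1$ on all nonzero vertices. Then $\mathcal S\cup\{0\}$ is $\xi$-optimal. So it suffices to find a tight set in which $x_1$ has a non-positive coordinate.

For $a\in\operatorname{cone}\mathcal V$, consider the linear program

$$\max\Big\{\sum_{u\ne0}\mu_u\ :\ \mu\ge0,\ \sum_{u\ne0}\mu_uu=a\Big\}.$$

It is feasible, and it is bounded because $0$ is a vertex. A primal and dual feasible basis of this program is a tight set whose cone contains $a$. Thus the cones of the tight sets cover $\operatorname{cone}\mathcal V$. That cone has more than $d$ facets, so there are two distinct tight sets $\mathcal S,\mathcal S'$, with functions $\xi,\xi'$.

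We may suppose that $x_1$ has positive coordinates in both. The function $\xi'-\xi$ is nonnegative on $\mathcal S$ and non-positive on $\mathcal S'$. Hence it vanishes at $x_1$, and therefore on $\mathcal S$. So $\xi'=\xi$.

Take $u\in\mathcal S'\setminus\mathcal S$. Its coordinates in $\mathcal S$ sum to $1$. Since $u$ is a vertex, one of them is negative, say the one at $u_0$. Replacing $u_0$ by $u$ in $\mathcal S$ gives a tight set on whose cone that coordinate is non-positive. This cone misses $x_1$, as required. ∎

### 6.4 The upper bound

The main ingredient is the following estimate for tangent planes.

**Proposition 11.** *If $\mathcal X$ is simple, then $E(z,x)\le C\operatorname{dist}(x,\partial\mathcal X)^{-\bar\kappa}$ for all $z\in\mathcal X$ and $x\in\operatorname{int}\mathcal X$.*

**Proof.** Since $E(\cdot,x)$ is convex, we may take $z$ to be a vertex. Put $\xi=-\hat x$, so that

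$$e^{-\Delta(u)}/|\mathcal V|\le p_u(x)\le e^{-\Delta(u)}\qquad(u\in\mathcal V).$$

List a $\xi$-optimal basis $\mathcal B$ as in Lemma 9, and write $\delta_i=\Delta(b_i)$ and $h=\delta_d$. Lemma 7 gives $|K_x(b_i)|\le Ce^{\delta_i}$. Let $j$ be the largest index with $\lambda_j(z)\ne0$. Then

$$K_x(z)=\sum_{i\le j}\lambda_i(z)K_x(b_i),\qquad\Delta(z)=\sum_{i\le j}\lambda_i(z)\delta_i\le C\delta_j. \tag{10}$$

Two claims control the signs in the first sum.

**Claim 12.** *There is $C_2>0$ such that $K_x(b_i)\ge ce^{\delta_i}$ whenever $\delta_i>\bar\kappa h+C_2$.*

*Proof.* Call a basis *near-optimal* if its total cost is within $M$ of the minimum. We have $\pi_{\mathcal B}\ge c$, while the bases that are not near-optimal have total probability at most $Ce^{-M}$.

Let $\mathcal B'$ be near-optimal. The vectors for which $\mathcal B'$ is optimal form a polyhedral cone, and $\xi$ violates its defining inequalities by at most $M$. By Fact A.3, the cone contains some $\xi'$ with $\|\xi'-\xi\|\le CM$. If $b_i\in\mathcal B'$ and $\lambda^{\mathcal B'}_{b_i}(x_1)\le0$, then $\Delta_{\xi'}(b_i)\le\bar\kappa\,h(\xi')$. This implies $\delta_i\le\bar\kappa h+C'M$.

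So if $\delta_i>\bar\kappa h+C'M$, every near-optimal basis containing $b_i$ contributes positively to (7). The basis $\mathcal B$ contributes at least a positive constant that does not depend on $M$. Fixing $M$ large gives $\omega_{b_i}(x)\ge c$, and the claim follows. ∎

**Claim 13.** *There is a constant $\nu<1$ such that $\delta_i\le\nu\delta_j$ whenever $\lambda_i(z)<0$.*

*Proof.* Consider all vectors $\xi'$ for which $b_0,\dots,b_d$ is optimal and listed by non-decreasing gap. They form a polyhedral cone, on which each gap $\delta_k=\langle\xi',b_k-b_0\rangle$ is linear.

Since $z\in\operatorname{aff}(b_0,\dots,b_j)$ and $\lambda_i(z)<0$, Lemma 9 shows that each of the cone's finitely many generators has $\delta_i=0$ or $\delta_i<\delta_j$. So some $\nu<1$ works for the generators, and hence for the cone. Take the largest $\nu$ over the finitely many choices of ordered basis, $z$ and $i$. ∎

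If $\delta_j\le\bar\kappa h+C_2$, then (6) and (10) give $E(z,x)\le Ce^{\delta_j}\le C'e^{\bar\kappa h}$.

Otherwise $\delta_j>0$, so Lemma 9 gives $\lambda_j(z)>0$. By Claim 12, the term $i=j$ of $K_x(z)$ in (10) is at least $ce^{\delta_j}$. A negative term has $K_x(b_i)<0$ or $\lambda_i(z)<0$. By the two claims, it has $\delta_i\le\bar\kappa h+C_2$ or $\delta_i\le\nu\delta_j$. Hence

$$E(z,x)\le Ce^{\bar\kappa h}+\Big(C(1+\delta_j)+Ce^{\nu\delta_j}-ce^{\delta_j}\Big)\le C'e^{\bar\kappa h},$$

because the expression in parentheses is bounded above.

It remains to show that $\operatorname{dist}(x,\partial\mathcal X)\le Ce^{-h}$. This is trivial if $h=0$. If $h>0$, then $\lambda_d$ is a facet function by Lemma 9. By (4), every vertex off that facet has gap at least $h$. Thus $\lambda_d(x)=\sum_up_u(x)\lambda_d(u)\le Ce^{-h}$. ∎

**Proof of Theorem 6.** If $\mathcal X$ is simple, apply Lemma 9 with $j=d$. It shows that the anchor has a positive coordinate at every element of maximal gap in an optimal basis. So $\bar\kappa<1$. If $\mathcal X$ is not simple, Lemma 10 gives $\bar\kappa=1$.

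For $\kappa>0$, the lower bound follows from Proposition 8 with $\alpha=1$. For $\kappa=0$, it follows from Theorem 3, since $\Gamma(z)>0$ for $z\ne x_1$.

The upper bound is trivial if $\bar\kappa=1$, so let $\mathcal X$ be simple. Let $\ell$ be a facet function with $\ell(x_1)=1$. A gradient step multiplies each $p_u$ by at least $e^{-C\eta_t}$, so $\ell(y_{t+1})\ge e^{-C\eta_t}\ell(x_t)$. Therefore

$$\frac{\ell(x_{t+1})}{\eta_{t+1}}\ge e^{-C\eta_t}\,\frac{\ell(x_t)}{\eta_t}+\varepsilon_t .$$

For large $t$, unroll this over the preceding $\lfloor t^\beta\rfloor$ rounds. Their learning rates sum to $O(1)$, and each additive term is $\Theta(t^{\beta-1})$. This gives $\ell(x_t)\ge ct^{\beta-1}$, which extends to all $t$ after decreasing $c$.

The same kind of bound holds at $y_{t+1}$, and hence at $\tilde x_t$. Proposition 11 now gives $E(z,\tilde x_t)\le Ct^{(1-\beta)\bar\kappa}$. Substituting this and $S_T=O(T^{1-\beta})$ into (2) completes the proof. ∎

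### 6.5 Remarks

For a non-generic anchor, $\kappa$ may be smaller than $\bar\kappa$. We do not determine the exact rate in that case, although Corollaries 14–16 give conclusions for every anchor.

The lower bounds use the fact that a small mixing step occurs in every round. Suppose instead that $\eta_t=2^{-k}$ for $4^k\le t<4^{k+1}$. Then each block starts in the compact set $(\mathcal X+x_1)/2\subset\operatorname{int}\mathcal X$, where $D_\Phi(z,\cdot)$ is bounded. Telescoping (1) within blocks gives regret $O(\sqrt T)$. So two schedules that agree within a factor of two can have regret $O(\sqrt T)$ and $\Theta(T)$.

## 7 Applications

Throughout this section we use the standard schedule.

### 7.1 Which polytopes keep pace

**Corollary 14.** *If $\mathcal X$ is simple, then $R(T)=o(T)$ for every anchor. Otherwise $R(T)=\Theta(T)$ for every generic anchor, and $R(T)/\sqrt T\to\infty$ for every anchor.*

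**Proof.** Theorem 6 gives everything except the last statement. By Corollary 5, it suffices to derive a contradiction from $\sup_z\Gamma(z)=M<\infty$.

Take $v,\xi,\mathcal B,b$ from Lemma 10 and put $\zeta=\lambda_b^{\mathcal B}$. Let $\sigma\in(0,1]$ be the largest number for which $\Delta'=\Delta-\sigma\zeta$ is nonnegative on $\mathcal V$. Then some vertex $z$ has $\Delta'(z)=0$ and $\zeta(z)>0$. Consider the point with

$$p_u\propto\exp\big(-L\Delta'(u)-M\Delta(u)\big),$$

and let $L\to\infty$. Every vertex $u\ne v$ has $p_u\le e^{-M}$, so (6) gives $\omega_u\ge p_u$.

If $\zeta(u)<0$, then $\Delta'(u)>1$, whereas $\Delta'\le1$ on $\mathcal B$. For such $u$, (8) gives $\omega_u\to0$. Using (5) and $\zeta(v)=0$,

$$0\ge\zeta(x_1)=\sum_u\omega_u\zeta(u)\ge p_z\zeta(z)-o(1).$$

This is impossible, since $p_z\ge e^{-M\Delta(z)}/|\mathcal V|$. ∎

Call a simple polytope *level* if, for each facet, all edges leaving that facet end at the same distance from its hyperplane.

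**Corollary 15.** *We have $R(T)=O(\sqrt T)$ for every anchor if and only if $\mathcal X$ is simple and level.*

**Proof.** By Corollary 14, we may assume that $\mathcal X$ is simple. At any vertex we can choose affine coordinates $x(1),\dots,x(d)$ in which that vertex is $0$ and its neighbors are $e_1,\dots,e_d$. Then $\mathcal X\subset\mathbb R^d_{\ge0}$, and the coordinate hyperplanes define facets.

Suppose $\mathcal X$ is level. Let $\mathcal B$ be $\xi$-optimal, and use these coordinates at an element of $\mathcal B$ of gap zero. A vertex with the least positive $i$-th coordinate has a neighbor on the $i$-th facet, by Fact A.2. Hence every nonzero coordinate of a vertex is at least $1$. Write $\Delta(u)=\sum_i\xi_iu(i)$ with $\xi_i\ge0$, and let $I=\{i:\xi_i>0\}$.

Let $b\in\mathcal B$ have positive gap. Since $\sum_ib(i)\lambda^{\mathcal B}_b(e_i)=1$, some $i$ has $b(i)\ge1$ and $\lambda^{\mathcal B}_b(e_i)\ne0$. By (4), $\xi_i\ge\Delta(b)$. So $i\in I$, and $b$ agrees with $e_i$ on the coordinates in $I$.

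By (4), the zero-gap elements of $\mathcal B$ span the optimal face, which has dimension $d-|I|$. Affine independence therefore forces different $b$ to have different $i$. Hence $\lambda^{\mathcal B}_b(x)=x(i)$, which is positive at the anchor. Thus $\bar\kappa=0$, and Theorem 6 applies.

Now suppose some facet violates the level condition. Use coordinates at the vertex of that facet whose leaving edge ends farthest from it, with the facet given by $x(1)=0$. Then some vertex has first coordinate in $(0,1)$.

Let $\xi=(L,1,\dots,1)$, and let $b$ be a cheapest vertex off the facet. For large $L$ we have $b(1)<1$, so $b(i)>0$ for some $i\ge2$. The basis $\{0,e_2,\dots,e_d,b\}$ is optimal, because every basis contains a vertex off the facet and every nonzero vertex costs at least $1$. Its barycentric coordinate at $e_i$ is

$$x(i)-x(1)\,b(i)/b(1),$$

which is negative near $e_1$. Anchors near $e_1$ therefore have $\kappa>0$. ∎

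### 7.2 Combinatorial action sets

For actions in $\{0,1\}^n$, the hypothesis of Fang et al. is exactly what is needed.

**Corollary 16.** *Let $\mathcal V\subseteq\{0,1\}^n$ and fix any anchor. The following are equivalent:*

1. *$\mathcal X$ is a product of simplices.*
2. *Condition (C) holds.*
3. *$R(T)=O(\sqrt T)$.*

*If they fail and the anchor is generic, then $R(T)=\Theta(T)$.*

**Proof.** On a product of simplices, $D_\Phi$ is a sum of Kullback–Leibler divergences, so (C) holds. Theorem 1 then gives the third statement. That statement forces simplicity, by Corollary 14. Every simple $0/1$ polytope is a product of simplices (Kaibel and Wolff, 2000), which closes the cycle. The final assertion follows from the same two results. ∎

### 7.3 Three examples with the uniform prior

In these examples, $x_1$ is the average of the vertices.

**Subsets of fixed size.** Let $\mathcal V$ consist of the $m$-element subsets of $\{1,\dots,n\}$, where $n\ge5$ and $2\le m\le n-2$. Put $v=\{1,\dots,m\}$ and $\Delta(u)=|u\setminus v|$. An optimal basis consists of $v$ and the $n-1$ single swaps that remove item $1$ or add item $n$. The coordinate of the swap that does both is $x(n)-\sum_{i=2}^m(1-x(i))$. At the anchor, it equals $1-m(n-m)/n<0$. Hence $\kappa=1$ and $R(T)=\Theta(T)$.

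**Trapezoids.** For real $m>1$, take $v_1=(0,0)$, $v_2=(m,0)$, $v_3=(1,1)$ and $v_4=(0,1)$. The only affine relation is $v_1+mv_3=v_2+mv_4$. It shows that the anchor is generic and has just two negative coordinates, both equal to $(1-m)/4$. One is at $v_4$ in the basis omitting $v_2$. The other is its mirror image, at $v_3$ in the basis omitting $v_1$.

The basis omitting $v_2$ is optimal when $v_2$ has the largest gap. If also $\Delta(v_4)>0$, the relation forces $\Delta(v_1)=0$ and $\Delta(v_3)=h$. Then $m(h-\Delta(v_4))=\Delta(v_2)\ge h$, with equality for $\xi=(1,m-1)$. Thus $\kappa=1-1/m$ and

$$R(T)=\Theta\big(T^{1-1/(2m)}\big).$$

**Permutations.** Let $\mathcal V$ consist of the permutations of $v=(1,\dots,n)$, with $n\ge3$. This polytope is simple, with facets $\sum_{i\in J}x(i)\ge\binom{|J|+1}2$. An edge exchanges two consecutive values, so an edge leaving a facet raises the corresponding sum by exactly $1$. Hence the polytope is level and $R(T)=O(\sqrt T)$.

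Nevertheless, (C) fails. Take $\Delta(x)=\sum_{k<n}\sum_{i\le k}(x(i)-i)$. The vertex $v$ and its neighbors form the unique optimal basis, and $\lambda_v=1-\Delta$. Letting $p_u\propto e^{-L\Delta(u)}$ with $L\to\infty$ in (6) and (7) gives

$$\Gamma(v)\ge\Delta(x_1)=\frac{n^3-n}{12}>\ln n!=D_\Phi(v,x_1).$$

So primal stabilization retains the rate $\sqrt T$ here, but the divergence term in its regret bound grows from order $n\ln n$ to order at least $n^3$.

## Appendix A. Standard facts

**Fact A.1 (Bregman divergences; see Fang et al., 2020, Appendices A and D).** For $x,w\in\mathcal D$ and $z\in\mathcal X$,

$$\langle\hat x-\hat w,x-z\rangle=D_\Phi(x,w)+D_\Phi(z,x)-D_\Phi(z,w).$$

The Bregman projection $y$ of $w$ onto $\mathcal X$ lies in $\mathcal X\cap\mathcal D$ and satisfies $D_\Phi(z,w)\ge D_\Phi(z,y)+D_\Phi(y,w)$.

**Fact A.2 (Polytopes; see Ziegler, 1995, Chapters 2–3).** A vertex that does not minimize a linear function has a neighbor with a smaller value. In a simple $d$-polytope, the faces of dimension $d-k$ are the nonempty intersections of $k$ facets. An edge at a vertex of a simple polytope lies in all but one of the facets through that vertex.

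**Fact A.3 (Hoffman, 1952).** For every matrix $A$ there is $C$ such that, for all $\xi$,

$$\operatorname{dist}\big(\xi,\{\xi':A\xi'\le0\}\big)\le C\,\|(A\xi)_+\|_\infty .$$
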